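# Dimension Doubling for Factorable Transformations of Continuous Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how many simple independent random variables are needed to produce a given $n$-dimensional random vector through a smooth closed-form expression. Such expressions are used to build convex relaxations of expected values, where the number of input variables is the exponent in the cost. The definition in current use fixes this number at $n$. We show that the sharp general bound is $2n$. Every positive smooth factorable density on an $n$-dimensional interval can be generated from $2n$ primitive variables. Conversely, any countable library of smooth functions can be extended by one univariate entire function and its derivatives so that, for every $n$, some factorable density cannot be generated from fewer. This holds for expressions of any length with arbitrary real constants. For the standard library, we show that $n$ variables are already insufficient for almost every truncated scale mixture of $3n+2$ Gaussians.

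## 1. Introduction

This article determines the worst-case number of random variables (RVs) needed to rewrite an expected value over $\omega\in\mathbb R^n$ in the form
$$F(x)\equiv\mathbb E[f(x,\omega)]=\mathbb E[f(x,\psi(\gamma))],\tag{1}$$
where $\psi$ is a factorable function independent of $f$ and $\gamma\in\mathbb R^m$ is *primitive*, meaning that its probabilities and conditional means on subintervals have simple formulas. Shao and Scott [1] obtain convex and concave relaxations of $F$ from (1) by partitioning the range of $\gamma$ and combining Jensen's inequality with standard relaxations of the integrand [2, 3]. They call $\omega$ a *factorable RV* if $\psi$ can be chosen as a diffeomorphism, so that $m=n$, and they give many examples. They do not ask whether a factorable density always yields a factorable RV, or how large $m$ must be when it does not. The answer matters because their partitioning rule uses on the order of $w(X)^{-m}$ subintervals on a node $X$ of width $w(X)$.

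If $\psi$ need not be factorable, then $m=n$ is achieved by the Rosenblatt transformation [4]. However, this requires integrating the density and inverting the result. Liouville's theory [5] often shows that this particular map is not elementary, but it does not exclude the many other maps available when $n>1$, or other choices of $\gamma$. Obstructions to exact transformation are also known for certain normalizing flows [6], but these concern specific architectures.

The closest earlier work is on random variate generation. Devroye [7] introduced *one-liners*, which are closed-form functions of a fixed number of uniform RVs. Using the acceptance-complement method of Kronmal and Peterson [8], Greaves [9] recently showed that three uniforms suffice for the gamma, Poisson, and binomial families. Devroye [10] gave a loop-free method for all univariate log-concave densities with known mode, using evaluations of the density. These results are upper bounds in one dimension. Moreover, they rely on branching, and an integrand with jumps cannot have relaxations with second-order pointwise convergence in the sense of [11]. To our knowledge, no lower bound beyond $m\ge n$ has been established for general expressions in general dimension.

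We prove that $2n$ variables are sufficient and, in the worst case, necessary. Necessity is the main result. It is witnessed by the densities
$$p_{n,g}(\omega)\propto e^{-(\omega_1+\cdots+\omega_n)^2}g(\omega_1)\cdots g(\omega_n),\qquad \omega\in[0,1]^n,\tag{2}$$
where $g$ is a generic entire function. The expression $\psi$ may use $g$, all of its derivatives, and any countable list of smooth special functions fixed in advance. It may also use arbitrary real constants, including the normalizing constant in (2). In brief, a local perturbation of $g$ creates probability mass, and this must be balanced by a change in the finitely many constants of the representation. When $m<2n$, the balancing term is confined to a set too small to carry any mass.

Sections 2 and 3 give the definitions and the problem statement. Section 4 constructs transformations with $2n$ variables, and Section 5 proves the matching lower bound. Section 6 shows that $n$ variables fail even when no special functions are involved. Section 7 gives conclusions and open cases.

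## 2. Preliminaries

Throughout, *smooth* means $C^\infty$, and *null* refers to Lebesgue measure. We use the smooth function
$$\chi(s)\equiv s^{-2}e^{2-2/s}\quad(s>0),\qquad \chi(s)\equiv0\quad(s\le0),$$
which increases strictly from $0$ to $1$ on $[0,1]$.

**Definition 2.1.** A *library* $\mathcal L$ is a countable set of smooth real functions on open subsets of Euclidean spaces that is closed under partial differentiation and contains $+,-,\times,\div,\exp,\ln,\sqrt{\cdot},\sin,\cos,\arctan$, and $\chi$. The smallest such set is the *standard library*. A function on a compact interval $\Gamma\subset\mathbb R^m$ is *$\mathcal L$-factorable* if it is computed from the coordinates and from real constants by finitely many applications of members of $\mathcal L$, with every argument in the appropriate open domain at every point of $\Gamma$.

Such functions are smooth, and their partial derivatives are again $\mathcal L$-factorable.

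We add one distribution to the primitive ones tabulated in [1], namely the density
$$\chi'(|s|)\,\bigl(1-\chi(|s|)\bigr),\qquad s\in[-1,1].\tag{3}$$
On each side of zero, its distribution function is quadratic in $\chi(|s|)$. Its conditional means follow by integration by parts from
$$\int\chi\,ds=\tfrac12e^{2-2/s},\qquad \int\chi^2\,ds=e^{4-4/s}\Bigl(\frac1{4s^2}+\frac1{8s}+\frac1{32}\Bigr),\qquad s>0.$$
Thus, (3) is primitive in the sense of [1].

**Definition 2.2.** A *catalog* is a countable collection of families $\{\rho_\lambda\}$ of densities on $[0,1]$. In each family, $\lambda$ ranges over an open subset of a Euclidean space, $\rho_\lambda>0$ almost everywhere, and $\lambda\mapsto\rho_\lambda\in L^1$ is smooth. Every catalog is required to contain the *standard catalog*, which consists of the uniform, truncated normal, truncated gamma, and beta families and (3), all rescaled to $[0,1]$. A random vector is *primitive* if its elements are independent and, up to affine rescaling, have densities in the catalog.

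Gamma distributions with lower truncation point zero are counted as a separate family. We require two standard results, in which $\mathcal H^k$ denotes $k$-dimensional Hausdorff measure.

**Lemma 2.3.** *The critical values of a smooth Fredholm map between second countable Banach manifolds form a meager set.*

*Proof.* This is the Sard–Smale theorem [12]. ∎

**Lemma 2.4.** *If $N\subset\mathbb R^n\times\mathbb R^n$ and $\mathcal H^{2n-1}(N)=0$, then $\mathcal H^{n-1}(\{\omega:(y,\omega)\in N\})=0$ for almost every $y$.*

*Proof.* Apply Theorem 7.7 in [13] to the projection onto $y$. ∎

## 3. Problem Statement

Fix a library $\mathcal L$ and a catalog. Let $\omega$ have density $p$ supported on a compact interval, which we take to be $\overline\Omega=[0,1]^n$ after an affine change of variables.

**Assumption 3.1.** The density $p$ is positive and $\mathcal L$-factorable on $\overline\Omega$.

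**Definition 3.2.** A *representation of $p$ with $m$ variables* consists of a primitive RV $\gamma$ on a compact interval $\Gamma\subset\mathbb R^m$ and an $\mathcal L$-factorable $\psi:\Gamma\to\mathbb R^n$ such that $\psi(\gamma)$ has density $p$. The least such $m$ is denoted by $m_{\mathcal L}(p)$.

Our objective is to find the best bound on $m_{\mathcal L}(p)$ that follows from Assumption 3.1.

**Remark 3.3.** Every representation gives (1), which is all that the relaxations in [1] require. We always have $m_{\mathcal L}(p)\ge n$, since a smooth image of a lower-dimensional interval is null. For a given library and catalog, the factorable RVs of [1, Definition 6.2] satisfy $m_{\mathcal L}(p)=n$.

## 4. Transformations with $2n$ Variables

This section spends two variables on each coordinate. The first selects a subinterval of $[0,1]$, and the second selects a point within it. The law of that point is then tilted by an affine density, whose distribution function can be inverted by the quadratic formula.

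Let $s$ have density (3), let $t$ be uniform on $[0,1]$ and independent of $s$, and define
$$a\equiv\chi(s),\qquad b\equiv1-\chi(-s),\qquad \xi\equiv a+b-1,\qquad u\equiv a+(b-a)t.$$
For $h\in C^1([0,1])$, define the following functions of $(s,t)$:
$$
\begin{aligned}
Dh&\equiv h'(a)+h'(b)-\tfrac{1-3\xi}{2}h'(0)-\tfrac{1+3\xi}{2}h'(1)-2\bigl(h(1)-h(0)\bigr),\\
Ah&\equiv(b-a)(1-2t)\,Dh,\\
Bh&\equiv h(a)+h(b)-(1-u)h(0)-u\,h(1).
\end{aligned}
$$
Both $Ah$ and $Bh$ are affine in $t$, and $\int_0^1Ah\,dt=0$ for every $s$.

**Lemma 4.1.** *The RV $u$ is uniform on $[0,1]$, and*
$$\mathbb E[Bh\mid u]=\int_0^1h,\qquad \mathbb E[Ah\mid u]=h(u)-\int_0^1h.$$

*Proof.* The RV $\xi$ has density $1-|\xi|$ on $[-1,1]$. Moreover, $[a,b]=[\xi,1]$ if $\xi\ge0$ and $[a,b]=[0,1+\xi]$ if $\xi\le0$. Hence, $(\xi,u)$ has density $1$ on $\{0<u<1,\ u-1<\xi<u\}$. It follows that $u$ is uniform and that, given $u$, $\xi$ is uniform on $[u-1,u]$. Therefore,
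$$\mathbb E[h(a)+h(b)\mid u]=\int_0^uh+(1-u)h(0)+\int_u^1h+u\,h(1),$$
which proves the first identity.

Next, let $k\equiv(b-a)(1-2t)=1+\xi-2u$. Integration by parts gives
$$
\begin{aligned}
\mathbb E[k\,h'(a)\mid u]&=(1-u)h(u)-(1-2u)h(0)-\int_0^uh+\tfrac12(1-u)(1-3u)h'(0),\\
\mathbb E[k\,h'(b)\mid u]&=u\,h(u)+(1-2u)h(1)-\int_u^1h+\tfrac12u(2-3u)h'(1).
\end{aligned}
$$
We also have $\mathbb E[k\mid u]=\frac12-u$ and $\mathbb E[k\xi\mid u]=\frac1{12}-(u-\frac12)^2$, so
$$\mathbb E\bigl[k\tfrac{1-3\xi}2\mid u\bigr]=\tfrac12(1-u)(1-3u),\qquad \mathbb E\bigl[k\tfrac{1+3\xi}2\mid u\bigr]=\tfrac12u(2-3u).$$
On substituting into $Ah=k\,Dh$, all endpoint terms cancel. ∎

The tilted density must remain positive. To ensure this, we first bring $p$ close to the uniform density.

**Lemma 4.2.** *Under Assumption 3.1, for every $\epsilon>0$ there is a polynomial diffeomorphism $T$ of $\overline\Omega$ such that $h\equiv(p\circ T)\det T'-1$ satisfies $\int h=0$ and $\|h\|_{C^n}<\epsilon$.*

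*Proof.* Let $R$ be the inverse Rosenblatt transformation of $p$ [4]. Since $p$ is smooth and positive, $R$ is smooth on $\overline\Omega$. Its element $R_i$ depends only on $u_1,\dots,u_i$ and increases from $0$ to $1$ in $u_i$, with $\partial_iR_i>0$. Furthermore, $(p\circ R)\prod_i\partial_iR_i=1$.

Approximate $\partial_iR_i$ in $C^n$ by a polynomial $\tau_i(u_1,\dots,u_i)$. By adding the small polynomial $1-\int_0^1\tau_i\,du_i$, we may assume that $\int_0^1\tau_i\,du_i=1$. Set $T_i\equiv\int_0^{u_i}\tau_i$. For close approximations, each $\tau_i$ is positive, so $T$ is a triangular diffeomorphism of $\overline\Omega$ and $\int h=0$. Finally, $h=(p\circ T)\prod_i\tau_i-1$ tends to zero in $C^n$ as the approximations improve. ∎

**Theorem 4.3.** *Under Assumption 3.1, $m_{\mathcal L}(p)\le2n$.*

*Proof.* Take $n$ independent copies $(s_i,t_i)$ of $(s,t)$, and now write $s$, $t$, and $u$ for the resulting vectors. Let $A_i$ and $B_i$ denote $A$ and $B$ acting on the $i$th argument of a function on $\overline\Omega$. With $T$ and $h$ as in Lemma 4.2, define
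$$Q(s,t)\equiv1+\Bigl[\prod_{i=1}^n(A_i+B_i)-\prod_{i=1}^nB_i\Bigr]h.$$
The function $Q$ is $\mathcal L$-factorable and affine in each $t_i$. It involves derivatives of $h$ of order at most $n$, so $Q\ge\frac12$ if $\epsilon$ is small enough. Every term in the expanded bracket contains some $A_i$, and hence $\int Q(s,t)\,dt=1$ for every $s$. Moreover, Lemma 4.1 gives
$$\mathbb E\Bigl[\prod_i(A_i+B_i)h\Bigm|u\Bigr]=h(u),\qquad \mathbb E\Bigl[\prod_iB_ih\Bigm|u\Bigr]=\int h.$$
Indeed, these identities hold for monomials by independence, and they extend by linearity and approximation in $C^n$. Thus, $\mathbb E[Q\mid u]=1+h(u)$. Consequently, if $s$ keeps its law and $t$ is instead drawn from the conditional density $Q(s,\cdot)$, then $u$ has density $1+h$ and $T(u)$ has density $p$.

It remains to generate this $t$ from independent uniform RVs $z_1,\dots,z_n$. Integrating $Q$ over any $t_j$ amounts to setting $t_j=\frac12$. Therefore, the density of $t_i$ given $s,t_1,\dots,t_{i-1}$ is $1+\beta_i(2t_i-1)$, where
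$$\beta_i\equiv\frac{Q(s,t_1,\dots,t_{i-1},1,\frac12,\dots,\frac12)}{Q(s,t_1,\dots,t_{i-1},\frac12,\frac12,\dots,\frac12)}-1\in(-1,1).$$
Inverting its distribution function gives
$$t_i=\frac{2z_i}{1-\beta_i+\sqrt{(1-z_i)(1-\beta_i)^2+z_i(1+\beta_i)^2}}.\tag{4}$$
All radicands and denominators are positive. Hence, $\psi(s,z)\equiv T(u)$ is $\mathcal L$-factorable on $[-1,1]^n\times[0,1]^n$. ∎

**Example 1.** Let $n=1$ and $p(\omega)\propto\sum_j\alpha_je^{-\sigma_j^2\omega^2}$ on $[0,1]$, with $\alpha_j>0$ and $0<\sigma_j\le\frac13$. The derivative of each normalized component is bounded in magnitude by $2\sigma_j^2e^{\sigma_j^2}<\frac14$, so $\|p'\|_\infty<\frac14$. Taking $T$ to be the identity gives $\beta=-(b-a)Dp$ and
$$|\beta|\le(1-|\xi|)\bigl(3+\bigl|1-3|\xi|\bigr|\bigr)\|p'\|_\infty\le4\|p'\|_\infty<1.$$
Thus, $a+(b-a)t$, with $t$ given by (4), has density exactly $p$. Section 6 shows that almost every such mixture with five components has no representation with one variable over the standard library and catalog. □

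## 5. Necessity of $2n$ Variables

Let $\mathcal G$ be the separable Banach space of real entire functions $g(x)=\sum_kg_kx^k/k!$ with $\|g\|\equiv\sum_k|g_k|<\infty$. It contains the polynomials, and each map $(g,x)\mapsto g^{(k)}(x)$ is smooth on $\mathcal G\times\mathbb R$. Let $\mathcal L[g]$ denote $\mathcal L$ extended by $g$ and its derivatives. If $g>0$ on $[0,1]$, then the density (2) satisfies Assumption 3.1 for this library.

We will differentiate a supposed representation $n$ times with respect to $g$. The first difficulty is that its constants may depend on $g$ in an arbitrary way. The following lemma replaces this dependence by a smooth one.

**Lemma 5.1.** *Let $S\subset\mathbb R^d\times\mathcal G$ have nonmeager projection onto $\mathcal G$. There exist $(c_0,g_0)\in S$ and a smooth map $c(\cdot)$ near $g_0$, with $c(g_0)=c_0$, having the following property. If $H$ is smooth near $(c_0,g_0)$ and vanishes on $S$, then all derivatives of $g\mapsto H(c(g),g)$ vanish at $g_0$.*

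*Proof.* Call a set *thin* if its projection is meager. By the Lindelöf property, the union of all thin relatively open subsets of $S$ is thin. Let $S^*$ be its complement in $S$. Then $S^*$ is nonempty and has no nonempty thin relatively open subset.

Consider smooth submanifolds $M\subset\mathbb R^d\times\mathcal G$ of finite codimension that contain a nonempty relatively open subset $S'$ of $S^*$. The projection $M\to\mathcal G$ is Fredholm of index $d-\operatorname{codim}M$. By Lemma 2.3, it is a submersion at some $(c_0,g_0)\in S'$. In particular, $\operatorname{codim}M\le d$. Choose $M$ of maximal codimension, and let $g\mapsto(c(g),g)$ be a smooth local section of the projection through $(c_0,g_0)$.

If a smooth function on an open set $O\subset M$ vanishes on $S'\cap O$, then so does its differential. Otherwise, its zero set near some point of $S'$ would contradict maximality. Applying this repeatedly to directional derivatives in a chart shows that all derivatives of $H|_M$ vanish at $(c_0,g_0)$. The result follows by the chain rule. ∎

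The derivatives of $c(\cdot)$ of order less than $n$ will produce unwanted terms. The next lemma provides perturbations that annihilate these terms, become localized in the limit, and still change the total mass. It reflects the fact that the Gaussian factor in (2) cannot be split into finitely many products over proper subsets of the variables, an idea akin to the partition rank of a tensor [14]. Convergence in $C^\infty(\mathbb R)$ means uniform convergence of all derivatives on compact sets.

**Lemma 5.2.** *Let $U_1,\dots,U_n\subset\mathbb R$ be nonempty open intervals. Let $\ell_1,\dots,\ell_C$ be real multilinear forms on polynomials, each taking a nonempty proper subset of the arguments $h_1,\dots,h_n$. There exist $h_i\in C_c^\infty(U_i)$ and polynomials $h_i^\nu\to h_i$ in $C^\infty(\mathbb R)$ such that every $\ell_j$ vanishes at $(h_1^\nu,\dots,h_n^\nu)$ for every $\nu$, and*
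$$I(h)\equiv\int_{\mathbb R^n}e^{-(\omega_1+\cdots+\omega_n)^2}h_1(\omega_1)\cdots h_n(\omega_n)\,d\omega\ne0.$$

*Proof.* Choose nonzero, nonnegative $\zeta_i\in C_c^\infty(U_i)$ and polynomials $\zeta_i^\nu\to\zeta_i$ in $C^\infty(\mathbb R)$. If $n=1$, there are no forms and these functions suffice. Let $n\ge2$. We seek $h_i=P_i(\partial)\zeta_i$ and $h_i^\nu=P_i^\nu(\partial)\zeta_i^\nu$, where $P_i^\nu\to P_i$ are polynomials of bounded degree. With $\zeta\equiv\zeta_1*\cdots*\zeta_n\neq0$, we have
$$I(h)=\Lambda(P_1\cdots P_n),\qquad \Lambda(P)\equiv\int e^{-x^2}P(\partial)\zeta(x)\,dx.$$

The pairing $(P,\tilde P)\mapsto\Lambda(P\tilde P)$ is nondegenerate. To see this, suppose that $\Lambda(P\tilde P)=0$ for all $\tilde P$. The derivatives of $e^{-x^2}$ span its polynomial multiples, so integration by parts shows that all moments of $e^{-x^2}P(\partial)\zeta$ vanish. Since $\zeta$ has compact support, this gives $P(\partial)\zeta=0$ and then $P=0$.

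We also use the following observation. Suppose that at most $L$ homogeneous linear conditions on a polynomial are given for each $\nu$. For any $k$, these have a solution of unit norm in $\operatorname{span}\{x^k,\dots,x^{k+L}\}$. Along a subsequence, the solutions converge to a nonzero polynomial of degree at least $k$.

Let $r\equiv C+1$. Proceeding through $i=1,\dots,n-1$, and passing to subsequences, choose $r$ candidates $P_{i1}^\nu,\dots,P_{ir}^\nu$ for $P_i^\nu$ with two properties. First, every form whose last argument is $h_i$ vanishes for all selections of candidates. Second, each candidate converges to a polynomial $P_{ij}$ whose degree exceeds the sum of the degrees of all earlier limits. The first property imposes at most $Cr^{i-1}$ linear conditions on each candidate, so the observation applies.

The $r^{n-1}$ products $P_{1j_1}\cdots P_{n-1,j_{n-1}}$ have distinct degrees and are therefore linearly independent. By nondegeneracy, there is a space $Y$ of polynomials, of dimension $r^{n-1}$, in which every nonzero element pairs nontrivially with one of these products. Each form involving $h_n$ has at most $n-2$ other arguments. Requiring all such forms to vanish for all selections thus imposes at most $Cr^{n-2}<r^{n-1}$ linear conditions on $P_n^\nu$. Choose solutions of unit norm in $Y$ and a subsequential limit $P_n\ne0$. Selecting candidates whose limiting product pairs nontrivially with $P_n$ completes the proof. ∎

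The hypothesis $m<2n$ enters only through the next lemma. Let $\Pi(y)$ denote the finite set obtained by permuting the coordinates of $y\in\mathbb R^n$. Supports of functionals are understood in the sense of generalized functions.

**Lemma 5.3.** *Let $m<2n$, let $\Gamma=[0,1]^m$, and let $\psi,\mathbf q_1,\dots,\mathbf q_r:\Gamma\to\mathbb R^n$ be Lipschitz. Let $\mu\in L^1(\Gamma)$ be positive almost everywhere, and assume that the image of $\mu\,d\gamma$ under $\psi$ has a bounded density. Let $\mathcal V$ be a finite-dimensional space of functionals on $C^\infty(\mathbb R^n)$ of the form*
$$V(\phi)=\int_\Gamma\nabla\phi(\psi)\cdot v\,\mu\,d\gamma+\int_\Gamma\phi(\psi)\,\dot\mu\,d\gamma,\qquad v\in L^\infty,\ \dot\mu\in L^1.\tag{5}$$
*Define $N_y\equiv\bigcup_j\psi(\mathbf q_j^{-1}(y))$. For almost every $y\in\mathbb R^n$, every $V\in\mathcal V$ supported in $\Pi(y)\cup N_y$ satisfies $V(1)=0$.*

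*Proof.* The elements of $\mathcal V$ with null support form a subspace. Let $E$ be the union of the supports of a basis of this subspace. Then $E$ is compact and null, and it contains the support of every such element.

The set $N\equiv\bigcup_j(\mathbf q_j,\psi)(\Gamma)$ is null in $\mathbb R^{2n}$ because $m<2n$. Hence, its slice $N_y$ is null for almost every $y$. For these $y$, any $V\in\mathcal V$ supported in $\Pi(y)\cup N_y$ is also supported in $E$. Moreover, $\Pi(y)\cap E=\emptyset$ for almost every $y$, in which case $V$ is supported in $N_y\cap E$.

Since the image of $\mu\,d\gamma$ has a density and $\mu>0$ almost everywhere, $\psi^{-1}(E)$ is null in $\mathbb R^m$. Therefore,
$$N\cap(\mathbb R^n\times E)=\bigcup_j(\mathbf q_j,\psi)\bigl(\psi^{-1}(E)\bigr)$$
has zero $\mathcal H^m$ measure, and hence zero $\mathcal H^{2n-1}$ measure. By Lemma 2.4, $\mathcal H^{n-1}(N_y\cap E)=0$ for almost every $y$.

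It remains to show that $V(1)=0$ whenever $\mathcal H^{n-1}(\operatorname{supp}V)=0$. If $n=1$, the support is empty. Otherwise, cover it by finitely many open balls of radii $\delta_k\le1$ with $\sum_k\delta_k^{n-1}<\epsilon$. Choose smooth $\theta_k$ with values in $[0,1]$ that equal $1$ on the $k$th ball, vanish outside its double, and satisfy $|\nabla\theta_k|\le2/\delta_k$. Then $\phi_\epsilon\equiv1-\prod_k(1-\theta_k)$ equals $1$ near $\operatorname{supp}V$, so $V(\phi_\epsilon)=V(1)$, and
$$\|\phi_\epsilon\|_{L^1}+\|\nabla\phi_\epsilon\|_{L^1}=O(\epsilon).$$
Because the image density is bounded, the first integral in (5) is $O(\epsilon)$. For the same reason, $\int\phi_\epsilon(\psi)\mu\,d\gamma\to0$, so $\phi_\epsilon\circ\psi\to0$ in measure. The second integral in (5) then tends to zero by dominated convergence. ∎

We can now prove the main result.

**Theorem 5.4.** *Fix any library $\mathcal L$ and any catalog. For all $g\in\mathcal G$ that are positive on $[0,1]$, except for a meager set,*
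$$m_{\mathcal L[g]}(p_{n,g})=2n\qquad\text{for every }n\ge1.$$
*In particular, such functions $g$ exist.*

*Proof.* The upper bound is Theorem 4.3. The last statement follows from the first by Baire's theorem, since positivity defines a nonempty open set.

For the lower bound, fix $n$, $m<2n$, a catalog family for each element of $\gamma\in\Gamma=[0,1]^m$, and an expression for $\psi$ in which the constants and the function $g$ are left unspecified. There are countably many such choices, so it suffices to show that each one succeeds only for a meager set of $g$.

Collect in $c\in\mathbb R^d$ the constants of the expression, the parameters of $\gamma$, and one further number $Z>0$. Let $\mu_c$ be $Z$ times the density of $\gamma$. For $\phi\in C^\infty(\mathbb R^n)$, define
$$J_\phi(c,g)\equiv\int_\Gamma\phi\bigl(\psi(\gamma;c,g)\bigr)\mu_c(\gamma)\,d\gamma.$$
By compactness of $\Gamma$, the pairs $(c,g)$ for which this is well defined form an open set, and $J_\phi$ is smooth there. Let $W(\omega)\equiv e^{-(\omega_1+\cdots+\omega_n)^2}$, and let $S$ be the set of pairs for which
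$$J_\phi(c,g)=\int_{\overline\Omega}\phi(\omega)W(\omega)\prod_ig(\omega_i)\,d\omega\qquad\text{for all }\phi.\tag{6}$$
Every representation of $p_{n,g}$ of the chosen type gives a point of $S$, with $Z$ equal to the normalizing constant. Suppose that the projection of $S$ is nonmeager, and take $(c_0,g_0)$ and $c(\cdot)$ from Lemma 5.1.

*Step 1: Differentiation.* Substitute $c=c(g)$ into (6). By Lemma 5.1, both sides have the same $n$th derivative at $g_0$ in any directions $h=(h_1,\dots,h_n)\in\mathcal G^n$. Define
$$R(h)(\phi)\equiv\sum_{\pi}\int_{\overline\Omega}\phi\,W\prod_ih_{\pi(i)}(\omega_i)\,d\omega-\partial_g^nJ_\phi(c_0,g_0)[h],$$
where $\pi$ ranges over the permutations of $\{1,\dots,n\}$. The chain rule gives
$$R(h)(\phi)=\partial_cJ_\phi(c_0,g_0)\cdot c^{(n)}(g_0)[h]+\cdots,\tag{7}$$
where every omitted term has a factor
$$c_k^{(|\mathcal I|)}(g_0)\bigl[(h_i)_{i\in\mathcal I}\bigr],\qquad 1\le k\le d,\quad \emptyset\ne\mathcal I\subsetneq\{1,\dots,n\}.\tag{8}$$
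Let $\mathcal V$ be the span of the $d$ functionals $\phi\mapsto\partial_{c_k}J_\phi(c_0,g_0)$. These have the form (5) with $\psi=\psi(\cdot;c_0,g_0)$ and $\mu=\mu_{c_0}$, and the image density is bounded by (6). By (7), $R(h)\in\mathcal V$ whenever all of the forms (8) vanish at $h$.

*Step 2: Locality.* Let $q_1(\gamma),\dots,q_L(\gamma)$ be the arguments at which the expression evaluates $g_0$ or its derivatives when $c=c_0$. By induction over the operations in the expression, $\partial_g^nJ_\phi(c_0,g_0)[h]$ is a finite sum of terms
$$\int_\Gamma v(\gamma)\,(\partial^\alpha\phi)(\psi(\gamma))\prod_{i=1}^nh_i^{(k_i)}\bigl(q_{j_i}(\gamma)\bigr)\,\mu(\gamma)\,d\gamma,$$
with $v$ continuous and $|\alpha|\ge1$. Hence, $R(h)(\phi)$ extends continuously to $h_i\in C^\infty(\mathbb R)$.

Let $\mathbf q_1,\dots,\mathbf q_r$ list all tuples $(q_{j_1},\dots,q_{j_n})$. Choose $y\in(0,1)^n$ and $\delta>0$ such that each $U_i\equiv(y_i-\delta,y_i+\delta)$ lies in $(0,1)$. If $h_i\in C_c^\infty(U_i)$, then $R(h)(1)=n!\,I(h)$, and $R(h)$ is supported in the compact set
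$$N_y^\delta\equiv\bigl(\Pi(y)+[-\delta,\delta]^n\bigr)\cup\bigcup_j\psi\bigl(\{\gamma:\|\mathbf q_j(\gamma)-y\|_\infty\le\delta\}\bigr).$$

*Step 3: Contradiction.* Apply Lemma 5.2 to these intervals and the forms (8). By Step 1, $R(h^\nu)\in\mathcal V$. Since $\mathcal V$ is finite-dimensional, the limit $R(h)$ also lies in $\mathcal V$. By Step 2, the affine space
$$\{V\in\mathcal V:\ V(1)=1,\ \operatorname{supp}V\subset N_y^\delta\}$$
is therefore nonempty. These finite-dimensional affine spaces decrease as $\delta\to0$, so they are eventually constant. By compactness, $\bigcap_\delta N_y^\delta=\Pi(y)\cup N_y$. Thus, for every $y\in(0,1)^n$, some $V\in\mathcal V$ with $V(1)=1$ is supported in $\Pi(y)\cup N_y$. This contradicts Lemma 5.3. ∎

We now return to relaxations. Let $\overline X$ be a compact interval, and let $w(X)$ denote the largest side length of an interval $X\subset\overline X$. Suppose that the integrand $f(x,\psi(\gamma))$ has relaxations with second-order pointwise convergence. Theorems 4.4 and 5.4 in [1] then give convex and concave relaxations of $F$ on $X$ that differ by $O(w(X)^2)$, provided that the interval partition $\{\Gamma_i\}$ of $\Gamma$ satisfies, for a fixed $K>0$,
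$$\sum_i\mathbb P(\Gamma_i)\,w(\Gamma_i)^2\le K\,w(X)^2.\tag{9}$$

**Corollary 5.5.** *Let $0<w(X)\le1$. If Assumption 3.1 holds and $f$ is $\mathcal L$-factorable on $\overline X\times\overline\Omega$, then $F$ has second-order relaxations using $O(w(X)^{-2n})$ subintervals of $\Gamma$. For any fixed representation of a density from Theorem 5.4, every partition satisfying (9) has at least a constant multiple of $w(X)^{-2n}$ elements.*

*Proof.* With $\psi$ from Theorem 4.3, the integrand is smooth and factorable, so its $\alpha$BB relaxations have second-order pointwise convergence [3, 11]. A uniform partition proves the first claim.

Conversely, (9) and Markov's inequality show that the elements with $w(\Gamma_i)^2\le2Kw(X)^2$ carry probability at least $\frac12$. By absolute continuity, their total volume is bounded below independently of $X$. Each has volume at most $(2K)^{m/2}w(X)^m$, and $m\ge2n$. ∎

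**Remark 5.6.** This cost is specific to transforming the RV. The familiar identity $F(x)=\mathbb E[f(x,u)p(u)]$, with $u$ uniform on $\overline\Omega$, also has a factorable integrand and satisfies (9) with $O(w(X)^{-n})$ subintervals. For the densities of Theorem 5.4, every transformation therefore requires at least the square of the partition size needed by reweighting, up to a constant factor.

## 6. The Standard Library

Theorem 5.4 relies on an additional function $g$. This section shows that $n$ variables are insufficient even for elementary densities. The obstruction is that a representation with $m=n$ would express the normalizing constant in finite terms.

### 6.1 Definability

Call a set or function *definable* if it is first-order definable, with real constants, in $(\mathbb R,<,+,\times,\exp,\sin|_{[0,\pi]})$. This structure is model complete, so every definable set has an existential definition ([15] and Theorem B in [16]). It is also o-minimal, and its definable univariate functions are piecewise analytic [17]. We use the following consequences of o-minimality [18]:

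- A definable set is null if and only if its interior is empty.
- The discrete sets in a definable family are finite and of bounded size.
- A definable family of nonempty sets has a definable selection.
- No definable map from a nonempty open subset of $\mathbb R^N$ to $\mathbb R^{N-1}$ is injective.

The next lemma is a form of the principle that implicitly elementary integrals are elementary, due to Ritt and Risch [19]. We include a proof by the method of Ax [20], whose theorem was applied to definability by Bianconi [21].

**Lemma 6.1.** *The function $G(t)\equiv\int_0^te^{-x^2}dx$ is not definable on any nonempty open interval.*

*Proof.* Suppose otherwise. In an existential definition of its graph, introduce new variables for subexpressions and slack variables for inequalities. The graph is then a finite union of projections onto $(y_1,y_2)$ of definable sets
$$\{y\in\mathbb R^r:P(y,e^y,\cos y,\sin y)=0\},$$
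where $P$ is a polynomial and the functions act elementwise. We may assume that $P=0$ forces $y_3=-y_1^2$. By definable selection, one of these sets contains an analytic curve $y(t)$, defined on an open interval, with $y_1=t$ and $y_2=G(t)$.

Let $Y$ be the real Zariski closure of the curve $(y,e^y,\cos y,\sin y)$, with coordinates $(y,e,c,s)$. It is irreducible, and $P$ vanishes on it. On $Y$, consider the closed forms
$$de_j/e_j-dy_j,\qquad c_j\,ds_j-s_j\,dc_j-dy_j.\tag{10}$$
At all points of the curve outside a discrete set of values of $t$, $Y$ is nonsingular and these forms have locally constant rank. Near such a point, the equations $e=e^y$, $c=\cos y$, and $s=\sin y$ define a submanifold of $Y$ whose tangent space is the common kernel of (10). On this submanifold, $y_2=G(y_1)$, so the form $\eta\equiv dy_2-e_3\,dy_1$ vanishes. These points are Zariski dense. Hence, $\eta$ is a linear combination of (10) over the function field of $Y$.

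Embed that field in the field $\mathcal M$ of real meromorphic functions of $t$ on the interval, and work with Kähler differentials of $\mathcal M$ over $\mathbb R$. Let $E\equiv e^{-t^2}$. By Liouville's theorem [5], $t$, $E$, and $G$ are algebraically independent, so $dt$, $dE$, and $dG$ are linearly independent. Write
$$\eta=dG-E\,dt=\sum_ka_k\theta_k,$$
where the $\theta_k$ are linearly independent forms from (10) and $\theta_0=dE/E+2t\,dt$.

The Lie derivative $L(f\,dv)\equiv f'\,dv+f\,d(v')$ annihilates the forms (10), while $L\eta=E\theta_0$. Therefore, $a_0'=E$ and $a_k'=0$ for $k\ne0$. It follows that $\eta-G\theta_0$ is closed, which gives $-dE\wedge dt=dG\wedge\theta_0$. Taking the exterior product with $dt$ yields $dG\wedge dE\wedge dt=0$, a contradiction. ∎

### 6.2 Gaussian Mixtures

For $\theta=(\alpha,\sigma)\in(0,\infty)^N\times(0,\infty)^N$, let $p_\theta$ be the density on $\overline\Omega$ proportional to
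$$\tilde p_\theta(\omega)\equiv\sum_{j=1}^N\alpha_je^{-\sigma_j^2\|\omega\|_2^2}.$$
Its normalizing constant is $Z(\theta)=\sum_j\alpha_j(G(\sigma_j)/\sigma_j)^n$.

**Theorem 6.2.** *Use the standard library and catalog, and let $N\ge3n+2$. For almost every $\theta$,*
$$n<m_{\mathcal L}(p_\theta)\le2n.$$
*In particular, with these functions and primitives, $p_\theta$ is a factorable density that does not define a factorable RV in the sense of [1].*

*Proof.* By Theorem 4.3 and Remark 3.3, we need only exclude $m=n$. Each family in the standard catalog has at most three parameters and an unnormalized density that is definable jointly in its argument and parameters. Thus, the density of $\gamma\in[0,1]^n$ is $\tilde\rho_\lambda/Z_0(\lambda)$, with $\tilde\rho$ definable and, after padding, $\lambda\in\mathbb R^{3n}$.

Fix the families, an expression $\psi(\gamma;c)$, and an integer $M$. Let $S$ be the set of $(\theta,\lambda,\kappa)$ for which some $c$ satisfies the following conditions:

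1. The expression is well defined on $[0,1]^n$, and all arguments of $\sin$ and $\cos$ lie in $[-M,M]$.
2. The critical points of $\psi$ form a null set, and each $\omega$ has at most $M$ noncritical preimages in $(0,1)^n$.
3. For almost every $\omega\in\mathbb R^n$, summing over these preimages gives
$$\tilde p_\theta(\omega)\mathbf 1_{\overline\Omega}(\omega)=\kappa\sum_{\psi(\gamma)=\omega}\frac{\tilde\rho_\lambda(\gamma)}{|\det\psi'(\gamma)|}.$$

The set $S$ is definable, and there are countably many such sets. By the area formula, every point of $S$ satisfies
$$Z(\theta)=\kappa Z_0(\lambda).\tag{11}$$

Every representation of $p_\theta$ with $n$ variables gives a point in one of these sets. Indeed, the critical values of $\psi$ are null by Sard's theorem, so its critical points have probability zero and are therefore null. The noncritical preimages form a definable family of discrete sets, so their number is bounded. Condition 3 is then the change of variables formula.

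Suppose that the projection of some $S$ onto $\theta$ is not null. Then it contains an open box, on which we can select $(\lambda,\kappa)$ as a definable function of $(\alpha,\sigma)$. Since $N>3n+1$, this function is not injective in $\alpha$ for any fixed $\sigma$. Select definably two distinct vectors $\alpha(\sigma)$ and $\hat\alpha(\sigma)$ with the same image, and let $v(\sigma)$ be their difference. By (11),
$$\sum_{j=1}^Nv_j(\sigma)\bigl(G(\sigma_j)/\sigma_j\bigr)^n=0.$$
Some $v_j$ is nonzero throughout an open box. Fixing the other coordinates of $\sigma$ and solving for $G(\sigma_j)>0$ defines $G$ on an open interval, contrary to Lemma 6.1. ∎

**Remark 6.3.** This proof uses only that the expression is definable and that $\psi$ is continuously differentiable. Thus, the strict inequality persists if absolute values, minima, maxima, and finitely many branches are also permitted in the expression for a continuously differentiable $\psi$.

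## 7. Conclusions

We have shown that $2n$ primitive random variables suffice to generate any positive smooth factorable density on an $n$-dimensional interval, and that no smaller bound holds for all libraries. The lower bound requires only one generic univariate function, and no countable collection of special functions or primitive families fixed in advance can remove it. For the relaxations of Shao and Scott, this means that transforming the uncertainty can double the exponent in the partition size, so a known density is then better placed in the integrand.

Two cases remain open. For the standard library and catalog, our results put the worst case between $n+1$ and $2n$, which determines it only for $n=1$. In addition, the proof of Theorem 5.4 differentiates the operations in the library, so it does not cover expressions with branches. We do not know whether branching can reduce the number of variables below $2n$.
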